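# A Short Proof of the Jackson–Roundy Bound for Separable Convex Objectives on Arbitrarily Directed Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jackson and Roundy minimize a separable convex function of $N$ variables under order constraints whose undirected graph is a tree. They require $O(N)$ space and $O(N\log N)$ time, apart from at most $2N$ calls to a procedure that finds the best common value for a set of variables. We give a short proof of this theorem. The optimal solutions on a subtree, for all values of its root, are encoded by one interval per node, and the algorithm sweeps over the endpoints. Its validity follows from two elementary lemmas. Besides convexity and the procedure, we assume only that the costs are all finite at some common point; the uniqueness and strictness assumptions of the original are not needed. For the Economic Order Quantity (EOQ) model and least squares isotonic regression on such trees, the total time is $O(N\log N)$.

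Keywords: isotonic regression, production planning, trees, dynamic programming, convex optimization.

## 1. INTRODUCTION

Consider a directed graph $G$ with nodes $1,\dots,N$ and arc set $A(G)$. If $G$ becomes a tree when directions are ignored, it is called an *arbitrarily directed tree*. For such a graph and convex functions $f_n$, we study the problem

$$(P_G)\qquad \text{minimize}\ \sum_{n=1}^N f_n(T_n)\quad\text{subject to}\quad T_m\ge T_n\ \ \text{for all }(m,n)\in A(G). \tag{1.1}$$

In production planning the $T_n$ are reorder intervals (Maxwell and Muckstadt, 1985). In isotonic regression they are fitted values.

A *cluster* is a nonempty set $C$ of nodes, and a *cluster computation* is the one-variable problem

$$\underset{t}{\text{minimize}}\quad f(t,C)=\sum_{n\in C}f_n(t). \tag{1.2}$$

Jackson and Roundy (1991) assume that these problems have unique solutions with a strict mean value property. They prove that $P_G$ can then be solved in $O(N)$ space and $O(N\log N)$ time, not counting at most $2N$ cluster computations. Their proof takes optimality conditions from a companion paper and classifies nodes as dominated, isolated, final, defeated or candidate. Its validity section has twenty-eight numbered results.

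Simpler arguments are known in restricted settings. Pooling adjacent violators handles chains (Ayer et al., 1955; Best et al., 2000) and least squares on rooted tree orders (Pardalos and Xue, 1999). Dynamic programming also handles chains (Johnson, 2013; Rote, 2019; Yu et al., 2020). Closest to our approach is the dynamic program of Kolmogorov, Pock and Rolinek (2016) for total variation on a tree. It truncates subgradients of value functions, keeps their breakpoints and increments in mergeable double-ended queues, and recovers the solution in a backward pass. Its $O(N\log N)$ bound is for piecewise linear or quadratic costs. Chen et al. (2023) treat differentiable, strongly convex costs on directed trees by a polynomial active set method.

We prove the Jackson–Roundy bounds for a variant of their algorithm, assuming only that the costs are convex and finite at a common point, and that (1.2) can be solved. The simplification comes from storing the optimal *solutions* of each subtree. As a function of the value $t$ at the root of the subtree, the optimal value of node $j$ is the point of an interval $[a_j,b_j]$ nearest to $t$. The relevant cluster consists of the nodes whose intervals cover $t$. This removes the node classification and the optimality conditions, and it needs no subgradients or backward pass. Clusters can be kept in ordinary linked lists.

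Several ingredients are borrowed. The ordered scan that enlarges and reduces a cluster, and the way its steps are counted, are due to Jackson and Roundy. The recursion behind Lemma 3.1 is that of the dynamic programs above. Replacing solved constraints by bounds on single variables is a known device in nested resource allocation (Vidal et al., 2016, 2019; Schoot Uiterkamp et al., 2020). The only result used without proof is the textbook bound for mergeable heaps.

Section 2 states the assumptions, and Section 3 derives the intervals. Section 4 gives the algorithm, Section 5 proves it correct, and Section 6 bounds its time and space. Section 7 concludes. An appendix, not needed for the main theorem, recovers the optimal partition of Jackson and Roundy.

## 2. ASSUMPTIONS

ASSUMPTION 2.1: Each $f_n:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, and there is a real number $c$ at which every $f_n$ is finite.

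ASSUMPTION 2.2: A procedure is available that, given a cluster $C$, returns a minimizer $T(C)\in[-\infty,+\infty]$ of $f(\cdot,C)$. Values at $\pm\infty$ are understood as limits.

The hypotheses of Jackson and Roundy imply both. In particular, if no $c$ existed, the cost of the cluster of all nodes would be identically $+\infty$, and its minimizer would not be unique.

We dispose of infinite minimizers at once. Take any $M$ larger than $|c|$ and every finite $|T(C)|$. Restrict all variables to $B=[-M,M]$, and read $T(C)=\pm\infty$ as $\pm M$. By convexity, $T(C)$ still minimizes $f(\cdot,C)$ on $B$.

The algorithm only copies and compares the numbers $T(C)$ and $\pm M$. It can therefore run with the symbols $\pm\infty$, knowing neither $M$ nor $c$. We shall show that its output, truncated to $B$, is optimal on $B^N$ for every such $M$. Truncation preserves the constraints, so the output solves $P_G$. Here the cost of a vector with infinite entries is the lower limit of the costs of its truncations, which agrees with (1.1) whenever that sum is defined. From now on all variables lie in $B$.

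## 3. OPTIMAL INTERVALS ON ARBITRARILY DIRECTED TREES

Root the tree at $N$, and number the nodes so that each $n\ne N$ precedes its parent $p(n)$. Let $s(n)$ be the set of sons of $n$, and let $S(n)$ consist of $n$ and all its descendants. Call $n$ *upper* if its constraint with its parent is $T_n\ge T_{p(n)}$, and *lower* if it is $T_n\le T_{p(n)}$. The root counts as upper.

For $t\in B$, restrict $P_G$ to $S(n)$ and define two problems:

- $P_n(t)$ has the additional constraint $T_n=t$.
- $P'_n(t)$ has the additional constraint $T_n\ge t$ if $n$ is upper, and $T_n\le t$ if $n$ is lower.

Thus $P'_n(t)$ is the problem left on $S(n)$ when the parent of $n$ has value $t$, and $P'_N(-M)$ is the whole problem.

Each node $j$ will carry an interval $[a_j,b_j]\subseteq B$. Denote its point nearest to $t$ by

$$x_j(t)=\max\{a_j,\min\{t,b_j\}\}.$$

For $n=1,\dots,N$, *step $n$* does the following.

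(i) Set $[a_n,b_n]\leftarrow B$.

(ii) Find a minimizer $\tau_n$ on $B$ of

$$V_n(t)=\sum_{j\in S(n)}f_j(x_j(t)). \tag{3.1}$$

(iii) For every $j\in S(n)$, set $a_j\leftarrow x_j(\tau_n)$ if $n$ is upper, and $b_j\leftarrow x_j(\tau_n)$ if $n$ is lower.

Within step $n$ we write $x(t)=(x_j(t))_{j\in S(n)}$. The function $V_n$ always refers to the intervals before (iii). The existence of $\tau_n$ will follow from Lemma 5.1, which constructs it.

LEMMA 3.1: Suppose that steps $1,\dots,n-1$ have been completed.

(a) After (i), $x(t)$ solves $P_n(t)$ for every $t\in B$. The function $V_n$ is convex, and $V_n(c)<\infty$.

(b) If $\tau_n$ minimizes $V_n$, then after (iii), $x(t)$ solves $P'_n(t)$ for every $t\in B$. Each $f_j$ is finite at the endpoint assigned to $j$ in (iii).

PROOF: We use induction on $n$. Fixing $T_n=t$ leaves the independent problems $P'_k(t)$, $k\in s(n)$. By (b) for the sons, and since $x_n(t)=t$, the vector $x(t)$ solves $P_n(t)$. A convex combination of $x(t)$ and $x(t')$ is feasible for the same combination of $t$ and $t'$, so $V_n$ is convex. The constant vector $c$ is feasible for $P_n(c)$, so $V_n(c)<\infty$.

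For (b), let $n$ be upper; the other case is symmetric. By convexity, $\max\{t,\tau_n\}$ minimizes $V_n$ on $[t,M]$. In terms of the old intervals, $P'_n(t)$ is therefore solved by the values

$$x_j(\max\{t,\tau_n\})=\max\{x_j(\tau_n),x_j(t)\}=\max\{x_j(\tau_n),\min\{t,b_j\}\}. \tag{3.2}$$

The last expression is the new $x_j(t)$. Finally, $V_n(\tau_n)\le V_n(c)<\infty$, so every $f_j(x_j(\tau_n))$ is finite. □

After step $N$, the left endpoints $a_j=x_j(-M)$ thus form an optimal solution.

Table 1 illustrates the steps for the constraints $T_1\le T_2\ge T_3\le T_4$ and costs $f_j(t)=(t-\mu_j)^2$, where $\mu=(6,2,14,5)$. The solution is $(6,7,7,7)$.

| Step $n$ | Type | $\tau_n$ | Node 1 | Node 2 | Node 3 | Node 4 |
|---|---|---|---|---|---|---|
| 1 | lower | 6 | $[-M,6]$ | | | |
| 2 | upper | 4 | $[4,6]$ | $[4,M]$ | | |
| 3 | lower | 8 | $[4,6]$ | $[4,8]$ | $[-M,8]$ | |
| 4 | upper | 7 | $[6,6]$ | $[7,8]$ | $[7,8]$ | $[7,M]$ |

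Table 1. Intervals After Each Step.

## 4. THE INTERVAL ALGORITHM

Operation (iii) can move many endpoints to the same place, so we store endpoints in groups. Each node $j$ belongs to one *left list*, whose key is $a_j$, and to one *right list*, whose key is $b_j$. The exceptions are the *retired* nodes. These have $a_j=b_j$, so their output value $T_j^*$ is settled, and they belong to no list.

The lists of a subtree are held in a queue ordered by key. At equal keys, left lists come before right lists. In particular, the left list of a node always precedes its right list.

ALGORITHM 4.1: Solve $P_G$ (the Interval Algorithm).

*Input:* The tree $G$ and the procedure $T(\cdot)$.

*Output:* A vector $T^*$.

*Method:* For $n=1,\dots,N$, run SWEEP$(n)$ from Figure 1 if $n$ is upper. If $n$ is lower, run its mirror image, which exchanges $-M$ with $M$, first with last, left with right, and min with max, and reverses the inequalities. At the end, for each unretired node $j$, let $T^*_j$ be the key of its left list.

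```
procedure SWEEP(n)
1.  Merge the queues of the sons of n into a queue Q.
    Insert a left list {n} with key -M and a right list {n} with key M.
2.  t ← -M;  C ← empty list
3.  repeat
4.      while the first list L of Q has key ≤ t, remove it, and
4.1         if L is a left list, append it to C;
4.2         if L is a right list, then for each j in L,
                delete j from C and retire j with T*_j ← key of L
5.      u ← key of the first list of Q
6.      t ← max{t, min{T(C), u}}
7.  until t < u or t = M
8.  τ_n ← t;  insert C into Q as a left list with key t.
    Q is now the queue of n.
```

Figure 1. Step $n$ for an Upper Node.

In step 4 of the example, the sweep begins with $C=\{3,4\}$ and $T(C)=9.5$. It advances to $t=4$ and appends $\{1,2\}$, giving $T(C)=6.75$. It then advances to $t=6$ and retires node 1. Now $T(C)=7<u=8$, and it stops.

## 5. VALIDITY OF THE INTERVAL ALGORITHM

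LEMMA 5.1: If steps $1,\dots,n-1$ have been carried out correctly, then the sweep at $n$ carries out step $n$.

PROOF: By symmetry, let $n$ be upper. Line 1 performs (i). Below, $a_j$, $b_j$ and $x_j$ refer to the intervals at that moment. Every pass through the repeat loop starts with $t<M$ and removes a list, so the loop ends.

*The cluster.* After Line 4, the lists removed in this sweep are those with key at most $t$. Each node's left list precedes its right list, so

$$C=\{j\in S(n):\ a_j\le t<b_j\}.$$

In particular $n\in C$. The right list of $n$ is still in $Q$, so $u$ exists and $t<u\le M$.

If $j\in C$, then $b_j\ge u$, and $x_j(z)=z$ on $[t,u]$. Any other $j\in S(n)$ has $a_j=b_j$, or $b_j\le t$, or $a_j\ge u$. In each case $x_j$ is constant on $[t,u]$, equal to an endpoint that has been moved from its initial position. By Lemma 3.1(b) for the earlier steps, $f_j$ is finite there. Hence

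$$V_n(z)=f(z,C)+\text{a finite constant}\qquad(t\le z\le u). \tag{5.1}$$

*Operation (ii).* We claim that at the start of each pass, $t$ minimizes $V_n$ on $[-M,t]$. This is trivial in the first pass. The value $t'$ computed in Line 6 minimizes the convex function $f(\cdot,C)$ on $[t,u]$. By (5.1) and the claim, it minimizes $V_n$ on $[-M,u]$. If $t'=u<M$, this proves the claim for the next pass. If $t'=M$, it proves that $t'$ minimizes $V_n$ on $B$.

In the remaining case $t'<u$, so $t'$ is a local minimizer of $V_n$ on $B$. Its value is finite. Indeed, if $c\le t'$, then $V_n(t')\le V_n(c)$. Otherwise $T(C)\le t'<c$, so $f(t',C)$ is finite by convexity, and (5.1) applies. Since $V_n$ is convex by Lemma 3.1(a), $t'$ is a global minimizer.

*Operation (iii).* Let $[t,u]$ be the interval of the last pass, which contains $\tau_n$. Then $x_j(\tau_n)$ equals $\tau_n$ if $j\in C$, equals $b_j$ if $b_j\le t$, and equals $a_j$ otherwise. Line 8 gives the first group its new left endpoint. The second group has been retired with value $b_j$. The third group needs no change. □

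THEOREM 5.2: Under Assumptions 2.1 and 2.2, Algorithm 4.1 solves $P_G$.

PROOF: By Lemma 5.1 and induction, all $N$ steps are carried out. The output is $x(-M)$, which solves $P'_N(-M)$ by Lemma 3.1(b). The restriction to $B$ is removed as in Section 2. □

## 6. IMPLEMENTATION AND RUNNING TIME

### 6.1 Data Structures and Operations

Comparisons, pointer operations and exact arithmetic take unit time.

The lists, including $C$, are doubly linked, and each node points to its two list entries. Appending a list or deleting a given node therefore takes constant time. The procedure $T(\cdot)$ receives a pointer to the list $C$.

A *mergeable heap* supports insertion, deletion of a given item, merging, and finding the first item. With $O(N)$ items, each operation takes $O(\log N)$ time, and the space is linear (Aho et al., 1974, Section 4.11). We store each queue as two such heaps with opposite orders, linking the two copies of each item.

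THEOREM 6.1: Let $G$ be an arbitrarily directed tree, and let Assumptions 2.1 and 2.2 hold. Then $P_G$ can be solved in $O(N)$ space and $O(N\log N)$ time, apart from at most $2N-1$ cluster computations.

PROOF: We use Algorithm 4.1, which is valid by Theorem 5.2. Each pass makes one cluster computation, and $N$ passes are the first of their sweep. Every other pass removes a list whose key lies strictly between $-M$ and $M$. Such a list was inserted by Line 8 at a node other than the root, so there are at most $N-1$ other passes.

Altogether there are $3N$ insertions of lists, at most $3N$ removals, fewer than $N$ merges, and $O(N)$ inspections of the ends of queues. These take $O(N\log N)$ time. Line 4.1 takes constant time per removal. Line 4.2 takes constant time per retired node, and a node is retired only once. Numbering the tree and reading off the output take $O(N)$ time. At most $2N$ list entries and $3N$ list headers are stored. □

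### 6.2 Overall Running Time: Production Planning and Isotonic Regression

The EOQ costs are $f_n(t)=K_n/t+g_nt$ for $t>0$, extended to $t=0$ by their limits and to $t<0$ by $+\infty$. Here $K_n,g_n\ge0$ and $K_n+g_n>0$. The least squares isotonic regression costs are $f_n(t)=w_n(t-\mu_n)^2$, with $w_n>0$.

COROLLARY 6.2: For either family of costs, $P_G$ on an arbitrarily directed tree can be solved in $O(N)$ space and $O(N\log N)$ total time.

PROOF: The assumptions hold with $c=1$ and, respectively,

$$T(C)=\left(\frac{\sum_{n\in C}K_n}{\sum_{n\in C}g_n}\right)^{1/2},\qquad T(C)=\frac{\sum_{n\in C}w_n\mu_n}{\sum_{n\in C}w_n}.$$

The first expression is $+\infty$ when its denominator vanishes. Store the two sums in the header of each list, adding in Line 4.1 and subtracting in Line 4.2. Each cluster computation then takes constant time. Square roots can be postponed to the output, since comparing the ratios suffices. □

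## 7. CONCLUSIONS

The Jackson–Roundy bound rests on identity (3.2): optimizing across an order constraint turns projections onto intervals into projections onto smaller intervals. Between consecutive endpoints, the cost of a subtree is a cluster cost plus a constant, so a sweep finds its minimum. Every list passed by the sweep is pooled or retired, and this pays for the work.

## APPENDIX: THE OPTIMAL PARTITION

Jackson and Roundy report their solution as a particular partition into clusters. We recover it in $O(N)$ further time, with no cluster computations, under their two additional hypotheses:

- *Uniqueness:* $T(C)$ is the only minimizer of $f(\cdot,C)$.
- *Strictness:* if $C$ and $D$ are disjoint and $T(C)<T(D)$, then $T(C)<T(C\cup D)<T(D)$.

Let $R=\{k:\ T_k^*=\tau_k\}$, which contains $N$. Delete the edge from each node of $R\setminus\{N\}$ to its parent, and call the resulting components *blocks*. Let $D_j$ be the part of the block of $j$ that lies in $S(j)$.

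By (3.2), the vector whose cost is $V_j(z)$ is obtained by giving $j$ the value $z$ and descending through $S(j)$ with the rule

$$T_k=\max\{T_{p(k)},\tau_k\}\ \ (k\text{ upper}),\qquad T_k=\min\{T_{p(k)},\tau_k\}\ \ (k\text{ lower}). \tag{A.1}$$

The same rule produces $T^*$ from $T_N^*=\tau_N$. In particular, $T^*$ is constant on each block.

PROPOSITION A.1: Under uniqueness and strictness, $T(D_j)-T_j^*$ and $\tau_j-T_j^*$ have the same sign (positive, zero or negative) for every $j$.

PROOF: We use induction on $j$. Put $t=T_j^*$, move the value of $j$ slightly away from $t$ within $B$, and apply (A.1). A descendant outside $R$ keeps the value of its parent. A descendant $k\in R$ can move only if $\tau_k=t$. Thus the set of moving nodes, $C^+$ for an increase and $C^-$ for a decrease, consists of $D_j$ and some whole blocks $D_k$ with $T_k^*=\tau_k=t$.

By induction these blocks have $T(D_k)=t$. Adjoining one to a disjoint cluster preserves the sign of $T(\cdot)-t$, by strictness if that sign is nonzero and by uniqueness if it is zero. So $T(C^\pm)-t$ has the sign of $T(D_j)-t$.

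Suppose $t<M$. At $t$ and just to its right, $V_j$ equals $f(\cdot,C^+)$ plus a finite constant, and $V_j(t)$ is finite. By uniqueness and convexity, a small increase from $t$ strictly lowers $V_j$ if $T(C^+)>t$, and strictly raises it otherwise. Since $V_j$ is convex, $\tau_j>t$ if and only if $T(D_j)>t$. If $t=M$, both inequalities are false. Symmetrically, $\tau_j<t$ if and only if $T(D_j)<t$. □

For $j\in R$, the proposition shows that $T^*$ equals $T(D)$ on each block $D$. For $j\notin R$, it combines with (A.1) to give $T(D_j)<T_j^*$ if $j$ is upper, and $T(D_j)>T_j^*$ if $j$ is lower. Together with the connectedness of the blocks and the feasibility of $T^*$, these are the conditions that define the optimal partition of Jackson and Roundy.
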